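# Unless P = NP, Conditional Entropy Gives the Best Worst-Case Approximation for Cooper-Herskovits Parent Selection on Large Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Baraty and Simovici proposed to replace the Cooper-Herskovits (CH) score by conditional entropy on large data sets, and bounded the amount of data that makes this safe. We determine how far such bounds can be improved, even when entropy is replaced by an arbitrary polynomial-time method.

We fix a common domain size and a symmetric Dirichlet prior with integer parameter, and we do not limit the number of parents. Suppose that a node has conditional entropy at least $h$ given its candidate parents, and that the data contain on average at least $\tau$ tuples per observed configuration of the candidates. For fixed $h$ and all large $\tau$, the best polynomial-time approximation ratio for the node's negative log score is exactly one plus the worst relative divergence between score and entropy, unless P = NP. Minimizing entropy attains this ratio. For whole networks, the additive guarantee of the substitution is optimal, including its constant, unless NP ⊆ BPP.

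## 1. Introduction

A Bayesian network structure (BNS) for a data set is a directed acyclic graph on its attributes. Structures are usually chosen by optimizing a score. The *CH score* of (Cooper and Herskovits 1992) is the probability of the data under a Dirichlet prior on the conditional distributions. Other criteria use description length (Lam and Bacchus 1994) or the entropy of each node given its parents (Simovici and Baraty 2008). We call the negative logarithm of the CH score the *cost*.

In *Large Data Sets, Conditional Entropy and the Cooper-Herskovitz Bayesian Score*, Baraty and Simovici compare the first and last of these criteria. They propose the *CH to entropy substitution*, which minimizes conditional entropy in place of cost, and estimate how many tuples bring the relative divergence of the two below $\epsilon$. Their explicit estimate applies only when $\epsilon>\sum_i 6/\mathsf H(i)$, where $\mathsf H(i)$ is the entropy of the $i$th attribute given its predecessors. They name its improvement as future work.

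One could try to sharpen the analysis, or to find an efficient criterion that needs less data than entropy does. We show that the second approach gains nothing in the worst case. Take attributes with $v$ values, Dirichlet parameter $\alpha$, and a node whose entropy given all its predecessors is at least a fixed $h\in(0,\ln v)$. For small $\epsilon$ there is a threshold

$$\tau^*=\frac{(v-1)\alpha}{\epsilon h}\Big(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+O(1)\Big)$$

on the average number of tuples per observed configuration of the predecessors. Above $\tau^*$, the substitution finds parents whose cost is within a factor $1+\epsilon$ of the optimum. Below the same number $\tau^*$, finding such parents is NP-hard.

Several hardness results precede ours. (Chickering 1996) proves NP-completeness for a Bayesian score whose prior network is part of the input. (Meek 2001) treats path structures, and (Chickering, Heckerman, and Meek 2004) treat consistent scores in the large-sample limit. In these works no ordering of the attributes is given. (Harviainen, Sommer, and Sorge 2026) obtain inapproximability within $n^{1-\epsilon}$ for local scores that are supplied freely and need not come from data.

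The closest work is (Koivisto 2006), which studies the choice of parents under a given ordering. It proves NP-completeness for the NML cost. For MDL and AIC it proves LOGSNP-hardness of ratios below 2 and gives evidence against every constant ratio. Those results do not cover the CH score or give a threshold in the data size. We know of no earlier tight approximation threshold for the CH score.

Our reduction turns a table of counts on which cost and entropy diverge into a hardness result with the same gap. This plan is modelled on the conversion of integrality gaps into hardness in (Raghavendra 2008), although we need no unique games assumption. The use of secret sharing to prove hardness of learning comes from (Hirahara 2022). The derandomization uses the pessimistic estimators of (Raghavan 1988).

Section 2 computes the divergence, and Section 3 gives the reduction. Section 4 derives the threshold. Section 5 treats whole networks, and Section 6 concludes.

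## 2. Divergence of CH Score and Conditional Entropy

Fix integers $v\ge2$ and $\alpha\ge1$, and put $\kappa=(v-1)\alpha$. A data set $\mathcal D$ is an explicitly listed multiset of $N$ tuples over attributes $\mathbf A=(A_1,\dots,A_n)$, each with domain $\mathbb Z_v$. All Dirichlet parameters equal $\alpha$, and the prior on structures is uniform. The usual K2 score has $\alpha=1$. Logarithms are natural.

A *count vector* is an element $a\in\mathbb N^{\mathbb Z_v}$, and its *size* is $|a|=\sum_y a_y$. It is *pure* if only one coordinate is nonzero, and *balanced* if all coordinates are equal. Write $x^{(t)}=x(x+1)\cdots(x+t-1)$. For real $\beta>0$ define

$$c_\beta(a)=\ln\frac{(v\beta)^{(|a|)}}{\prod_y\beta^{(a_y)}}=-\ln\mathbb E\prod_y\theta_y^{a_y},\qquad \theta\sim\mathrm{Dirichlet}(\beta,\dots,\beta). \tag{1}$$

Also define

$$c(a)=c_\alpha(a),\qquad \phi(a)=\sum_y a_y\ln\frac{|a|}{a_y},\qquad r(a)=c(a)-\phi(a).$$

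A *table* $T$ is a nonempty finite list of nonzero count vectors. We denote its length by $q(T)$ and its total size by $N(T)$. The functions $c_\beta,c,\phi,r$ extend to tables by summation.

A node $A_i$ and a parent set $S$ determine a table $T_i(S)$. It lists the counts of the values of $A_i$ for each configuration of $S$ that occurs in $\mathcal D$. The cost of $S$ is $c(T_i(S))$, and the cost of a structure is the sum of the costs of its parent sets. Moreover, $\phi(T_i(S))=N\cdot\mathcal H(A_i\mid S)$, where $\mathcal H$ is empirical entropy.

Let $\mathsf{BNS}(\mathcal D)$ be the set of all structures, and $\mathsf{BNS}_{\mathbf A}(\mathcal D)$ the set of those that respect the ordering. In the latter space, different nodes choose their parents independently. Until Section 5 we therefore consider only the last node. We write

$$T^*=T_n(\{A_1,\dots,A_{n-1}\}),\qquad \mathrm{OPT}=\min_{S\subseteq\{A_1,\dots,A_{n-1}\}}c(T_n(S)).$$

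**Definition 1** Let $\tau\ge1$ and $0<h<\ln v$. A table $T$ is *$(\tau,h)$-large* if $N(T)\ge\tau q(T)$ and $\phi(T)\ge hN(T)$. A data set is $(\tau,h)$-large if its table $T^*$ is. The *worst divergence* is

$$\mathsf{div}(\tau,h)=\sup\{r(T)/\phi(T): T\text{ is }(\tau,h)\text{-large}\}.\qquad\square$$

The normalization by entropy is that of Baraty and Simovici. Their numerator is the distance between an upper and a lower bound on the log score. Ours is the actual difference between cost and entropy.

Let

$$\psi(x)=\sum_{j=\alpha}^{v\alpha-1}\ln(1+x/j).$$

For binary attributes and the K2 score, $\psi(x)=\ln(1+x)$. In general $\psi$ is increasing and concave, $\psi(0)=0$, and $\psi(x)=\kappa\ln x+O(1)$ for $x\ge1$. In particular, $\psi(x)/x$ is nonincreasing. The following estimates are standard in universal coding.

**Lemma 2** *For count vectors $a,b$, tables $T$ and $\beta>0$:*

1. *$c_\beta(a)\ge\phi(a)$ and $c(a+b)\ge c(b)$;*
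2. *$r(a)\le\psi(|a|)$, with equality when $a$ is pure;*
3. *$r(T)\le q(T)\,\psi\big(N(T)/q(T)\big)$.*

*Proof.* The first item follows from (1), since $\prod_y\theta_y^{a_y}\le e^{-\phi(a)}\le1$.

For integers $t$, telescoping gives $\psi(t)=\ln\big((v\alpha)^{(t)}/\alpha^{(t)}\big)$. The sequence $\alpha^{(t)}/t!=\prod_{j=1}^t(1+(\alpha-1)/j)$ is submultiplicative, because its factors are nonincreasing. Hence

$$c(a)-\psi(|a|)=\ln\frac{\alpha^{(|a|)}}{\prod_y\alpha^{(a_y)}}\le\ln\frac{|a|!}{\prod_y a_y!}\le\phi(a).$$

All these terms vanish for pure $a$. The last item follows by Jensen's inequality. □

**Theorem 3** *On a $(\tau,h)$-large data set, every parent set of minimum conditional entropy has cost at most $(1+\mathsf{div}(\tau,h))\,\mathrm{OPT}$. Furthermore, for fixed $h$ and $\tau\to\infty$,*

$$\mathsf{div}(\tau,h)=\frac{\kappa\ln\tau+O(1)}{h\tau}. \tag{2}$$

*Proof.* Conditioning does not increase entropy, so the minimum of $\phi(T_n(S))$ is $\phi(T^*)$. By Lemma 2, $\mathrm{OPT}\ge\phi(T^*)$. The table of a minimizer has at most $q(T^*)$ vectors, so it is $(\tau,h)$-large. Its cost is therefore at most $(1+\mathsf{div}(\tau,h))\phi(T^*)$.

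Lemma 2 also gives $\mathsf{div}(\tau,h)\le\psi(\tau)/(h\tau)$.

For the lower bound, put $\rho=h/\ln v$ and $t=\lceil(1-\rho)\tau\rceil+1$. Take $z\ge\tau$ pure vectors of size $t$, and one balanced vector whose size $M$ is the least multiple of $v$ with $M\ge\rho zt/(1-\rho)$. This table has $\phi=M\ln v\ge hN$ and $N\ge z(\tau+1)\ge\tau(z+1)$, so it is $(\tau,h)$-large. It has $r\ge z\psi(t)$. Letting $z\to\infty$ gives $\mathsf{div}(\tau,h)\ge(1-\rho)\psi(t)/(ht)$, which proves (2). □

The set of all predecessors minimizes conditional entropy. The guarantee of Theorem 3 can thus be met in polynomial time.

## 3. From Divergence to Hardness

The reduction applies to tables whose cost is not lowered by a stronger prior.

**Definition 4** A table $T=(a^0,\dots,a^{Q-1})$ is a *template* if $Q$ is a power of $v$ and

$$c_\beta(T)\ge c(T)\quad\text{for all }\beta\ge\alpha+\frac1v\min_j|a^j|.\qquad\square$$

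A single pure vector of size $t$ is a template, since $c_\beta=\sum_{j=0}^{t-1}\ln\frac{v\beta+j}{\beta+j}$ is nondecreasing in $\beta$.

**Theorem 5** *Fix a template $T$ and $\delta\in(0,1)$. Consider data sets whose table $T^*$ consists of copies of $T$, up to a cyclic shift of each vector. It is NP-hard to distinguish those with*

$$\mathrm{OPT}\le\phi(T^*)+q(T^*)^\delta$$

*from those with*

$$\mathrm{OPT}\ge(1-\delta)\,c(T^*).$$

*The reduction is deterministic, and $q(T^*)$ can be required to exceed any constant.*

The optimum always lies between $\phi(T^*)$ and $c(T^*)$. The theorem says that it is hard to tell which end it is near. We prepare the proof with three lemmas.

Fix the template, and put $\bar c=c(T)/Q$ and $B=vQ$. For $x=(j,y)\in\mathbb Z_Q\times\mathbb Z_v$, let $a[x]$ be $a^j$ shifted cyclically by $y$. The first lemma shows that merging a random template vector into an existing vector saves nothing on average.

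**Lemma 6** *If $b=0$ or $|b|\ge\min_j|a^j|$, and $x$ is uniform, then $\mathbb E[c(b+a[x])-c(b)]\ge\bar c$.*

*Proof.* For $b=0$ equality holds. Otherwise put $\beta=\alpha+|b|/v$. By (1),

$$c(b+a)-c(b)=\ln(v\beta)^{(|a|)}-\sum_y\ln(\alpha+b_y)^{(a_y)}.$$

Under a uniform cyclic shift, each coordinate of $a$ meets a uniform coordinate of $b$. The mean of $\alpha+b_y$ is $\beta$, and $u\mapsto\ln u^{(t)}$ is concave. The average over shifts is therefore at least $c_\beta(a)$. Averaging over the template gives at least $c_\beta(T)/Q\ge\bar c$. □

Fix a sample size $R$ and a number $\eta\le1/10$ whose reciprocal is a positive integer. A *test* on a finite probability space $\Omega$ is a pair of random variables $(\chi,x)$, where $x\in\mathbb Z_Q\times\mathbb Z_v$. We call $\chi$ the *key*. Given a sample $\omega_1,\dots,\omega_R$, add together those vectors $a[x(\omega_i)]$ that have equal keys. The *cost of the test* is the cost of the resulting table.

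A test is *blind* if $x$ is uniform and at least one of the following holds:

- $\chi$ is independent of $x$;
- every value of $\chi$ has probability at most $R^{-2}$.

A test is *nearly blind* if there are disjoint events of total probability at least $1-\eta$ such that it is blind conditionally on each of them.

**Lemma 7** *Let $\mathcal F$ be a nonempty family of nearly blind tests, and suppose that $R\ge B\eta^{-2}\ln(10|\mathcal F|)$. Call a sample good if every test in $\mathcal F$ has cost at least $(1-6\eta)R\bar c$.*

1. *An independent sample is good with probability at least $0.9$.*
2. *If $\Omega$ is uniform and $|\Omega|\ge R^2$, a good sample of distinct points can be computed deterministically, in time polynomial in the size of a listing of all tests on all points.*

*Proof.* Choose the points one at a time. For a given test, the next point raises the cost by some $\Delta\ge0$. Define its *credit* $w$ as the largest multiple of $\eta$ in $[0,B]$ with $w\bar c\le\Delta$. We bound the mean credit given the earlier points.

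Suppose first that $x$ is uniform and independent of $\chi$, and condition on $\chi$. Then $x$ takes $B$ equally likely values, and $\Delta/\bar c$ has mean at least 1 by Lemma 6. This remains true after truncation at $B$, since a single truncated value contributes 1 to the mean. Rounding loses at most $\eta$, so $\mathbb Ew\ge1-\eta$.

Suppose next that the test is blind in the second way. Computing the credit from $c(a[x])$ in place of $\Delta$ would give mean at least $1-\eta$. The two credits agree unless the key has occurred before, which has probability at most $1/R$. Hence $\mathbb Ew\ge1-\eta-B/R\ge1-2\eta$.

A nearly blind test therefore has $\mathbb Ew\ge1-3\eta$. In the setting of item 2, the points already used have probability at most $1/R$. Drawing from the unused points then gives $\mathbb Ew\ge1-4\eta$.

Now let

$$\Phi=\sum_{\mathcal F}\ \prod_i(1-\eta w_i/B),$$

where the product runs over the points chosen so far. At each step the conditional mean of the new value of $\Phi$ is at most $\exp(-\eta(1-4\eta)/B)$ times the old value. For item 1, apply Markov's inequality after $R$ steps. For item 2, always choose the unused point that minimizes $\Phi$. With probability at least $0.9$ in the first case, and always in the second,

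$$\Phi\le10|\mathcal F|\,e^{-\eta(1-4\eta)R/B}\le e^{-\eta(1-5\eta)R/B}.$$

Since $1-u\ge e^{-u/(1-\eta)}$ for $0\le u\le\eta$, every test has $\sum_iw_i\ge(1-\eta)(1-5\eta)R\ge(1-6\eta)R$. The sample is therefore good.

Finally, $e^\Delta$ and $e^{c(T)}$ are rationals with $O(\log R)$ bits. Credits can be found exactly by comparing constant powers of these numbers, and $\Phi$ is a rational of polynomial length. □

We reduce from *label cover*. An instance consists of a bipartite graph with edge set $E$ and no isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labelling $\Lambda$ of the vertices satisfies $e=(u,u')$ if $\pi_e(\Lambda(u))=\Lambda(u')$. We use the following result.

> (Arora et al. 1998; Raz 1998) For every $\nu>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish *yes instances*, where some labelling satisfies all edges, from *no instances*, where every labelling satisfies at most $\nu|E|$ edges.

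Here $|\Sigma|\ge1/\nu$, because a random labelling satisfies a fraction $1/|\Sigma|$ of the edges on average.

Let $m,k\ge1$ and $\ell\ge2$ be integers, and set

$$R=v^{k\ell},\qquad \nu=\eta/(4k^2).$$

For each vertex $u$, label $\xi$ and index $1\le i\le m$, introduce a *bundle* $(u,\xi,i)$ of $\ell$ attributes. The *sum* of a bundle is the sum of its values in $\mathbb Z_v$.

For $e=(u,u')$, let $\Omega_e$ be the space of assignments to the bundles at $u$ and $u'$ generated as follows.

1. Choose *secrets* $s_1,\dots,s_m$ and values $g_{i\zeta}$, for $1\le i\le m$ and $\zeta\in\Sigma$, independently and uniformly from $\mathbb Z_v$.
2. Fill the bundles independently and uniformly, subject to $(u',\zeta,i)$ having sum $g_{i\zeta}$ and $(u,\xi,i)$ having sum $s_i-g_{i\pi_e(\xi)}$.

The bundles $(u,\xi,i)$ and $(u',\pi_e(\xi),i)$ form a *matching pair*, and their sums add up to $s_i$. An assignment thus determines all the choices made, and the distribution on $\Omega_e$ is uniform. The bundles at $u'$ are unconstrained, so $|\Omega_e|\ge v^{|\Sigma|m\ell}\ge R^2$.

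For a set $S$ of attributes, let $S_e$ be the set of its bundle attributes at $u$ and $u'$. We say that $S$ *opens* $e$ if $|S_e|<4k\ell$ and $S_e$ contains a matching pair in full.

**Lemma 8**

1. *If $S$ does not open $e$, then for $\omega\in\Omega_e$ the projection $\omega[S_e]$ is independent of $(s_1,\dots,s_m)$, or each of its values has probability at most $R^{-2}$.*
2. *In a no instance, every set $S$ opens at most $\eta|E|$ edges.*

*Proof.* If $|S_e|\ge4k\ell$, drop one attribute from each bundle contained in $S_e$. At least $2k\ell$ attributes remain, and they are independent and uniform. This gives the second alternative of item 1.

Otherwise $S_e$ contains no matching pair. The proper parts of bundles in $S_e$ are independent of the secrets and of the full bundles. For each $(i,\zeta)$, the sums of the full bundles involve at most one of $g_{i\zeta}$ and $s_i-g_{i\zeta}$. Given the secrets, the quantities involved are independent and uniform. The distribution of $\omega[S_e]$ therefore does not depend on the secrets.

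For item 2, list at each vertex the labels that have some full bundle in $S$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. At an opened edge the two lists have total size below $4k$ and contain a satisfying pair. That edge is satisfied with probability at least $1/(4k^2)$. Hence at most $4k^2\nu|E|=\eta|E|$ edges are opened. □

*Proof of Theorem 5.* Choose $m$ with $v^m=vQ$, and identify the vector of secrets with a pair $(j,y)\in\mathbb Z_Q\times\mathbb Z_v$. Choose constants $\eta\le\delta/10$, $p$ with $v^{-p}\le\eta$, and $k\ge(2m+2)/\delta$. These fix $\nu$ and $\Sigma$. Given a label cover instance, let $\ell$ be the least integer that exceeds a sufficiently large constant and satisfies $v^\ell\ge|E|Qv^p$.

For each edge $e$, consider the tests

$$\chi=\omega[S_e],\qquad x=(j+o,\,y)$$

on $\Omega_e$, where $o\in\mathbb Z_Q$ and $S_e$ ranges over the sets that do not open $e$. These tests are blind by Lemma 8. Their number and $|\Omega_e|$ are both $2^{O(\ell)}$, which is polynomial in $|E|$. Lemma 7 supplies a good sample of $R$ distinct points of $\Omega_e$ in polynomial time.

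*The data set.* Call each pair $(e,o)$ a *block*. In addition to the bundles, give each block its own *marker* attribute and $p$ *mask* attributes. Add one last attribute $A_n$.

For each block $(e,o)$, each $\sigma\in\mathbb Z_v^p$ and each point $\omega$ in the sample for $e$, form the following configuration of $A_1,\dots,A_{n-1}$. The block's marker is 1, its masks equal $\sigma$, the bundles at the ends of $e$ equal $\omega$, and all other attributes are 0. If $(j,y)$ is the secret of $\omega$, include tuples with this configuration so that the counts of $A_n$ form the vector

$$a[(j+o,\ y+\sigma_1+\dots+\sigma_p)].$$

The $q=|E|Qv^pR$ configurations are distinct. Since $o$ ranges over $\mathbb Z_Q$, the table $T^*$ consists of $q/Q$ copies of $T$ up to shifts. In particular, $c(T^*)=q\bar c$. Call the tuples with a given block and a given $\sigma$ a *slice*. There are $q/R$ slices.

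*Yes instances.* Let $\Lambda$ satisfy all edges. Take as parents all markers, all masks, and all bundles $(u,\Lambda(u),i)$. Their values determine the block, $\sigma$ and the secrets. So this parent set merges only equal vectors of $T^*$, which leaves $\phi$ unchanged.

Its table has at most $|E|Qv^p\,v^{2m\ell}\le v^{(2m+1)\ell}$ vectors. Each has $r\le\psi(N)=O(\ell)$, which is at most $v^\ell$. Therefore

$$\mathrm{OPT}\le\phi(T^*)+v^{(2m+2)\ell}\le\phi(T^*)+q^\delta.$$

*No instances.* Let $S$ be any parent set. Call a block *visible* if $S$ contains all its masks, and *hidden* otherwise. Delete the slice $\sigma=0$ of every visible block. By Lemma 2 this does not increase the cost of $S$.

Each remaining slice of a visible block is separated from all other tuples by its masks. Up to a common shift, its table is that of the test given by $S_e$ and $o$. If $S$ does not open $e$, the slice contributes at least $(1-6\eta)R\bar c$ to the cost.

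In a hidden block, varying a mask outside $S$ yields $v$ configurations that agree on $S$ and carry all shifts of one vector. All vectors arising from hidden blocks are therefore balanced, even where different blocks are merged. Since $c\ge\phi$, they cost at least $\ln v$ per tuple.

If a slice has $M$ tuples, the test with empty key and Lemma 2 give

$$(1-6\eta)R\bar c\le M\ln v+\psi(M).$$

Here $\psi(M)=O(\ln R)\le\eta R\bar c$. Each slice of a hidden block thus contributes at least $(1-7\eta)R\bar c$.

At most a fraction $\eta$ of the slices were deleted. By Lemma 8, at most a fraction $\eta$ belong to opened edges. Hence

$$c(T_n(S))\ge(1-2\eta)(1-7\eta)\,q\bar c\ge(1-\delta)\,c(T^*).\qquad\square$$

## 4. The Size of the Data Set Needed by Any Efficient Method

To match Theorem 3 exactly, we show that the supremum in Definition 1 is approached by templates.

**Lemma 9** *Fix $h\in(0,\ln v)$. There is $\tau_0$ such that, whenever $\tau\ge\tau_0$ and $\epsilon<\mathsf{div}(\tau,h)$, some $(\tau,h)$-large template satisfies $r(T)>\epsilon\phi(T)$.*

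*Proof.* Throughout, $\tau$ is large in terms of $v,\alpha,h$. By (2) we may increase $\epsilon$ and assume that

$$0.9\,\frac{\kappa\ln\tau}{h\tau}\le\epsilon<\mathsf{div}(\tau,h).$$

Put $K=\lceil\sqrt\tau\rceil$. Start with a $(\tau,h)$-large table of length $q$ that has $r>\epsilon\phi$.

*Removing small vectors.* Fix a multiple $\lambda$ of $v$ with $\lambda(\ln v-h)\ge\ln v+2h$. Replace each vector of size below $K$ by a pure vector of size $2K$. For each replacement, add a balanced vector of size $\lambda K$ to a reserve. For the moment, count the reserve in $N$ and $\phi$ but not in $q$ or $r$.

A replacement keeps $q$ and increases $N$. It changes $\phi-hN$ by at least

$$-K\ln v-2Kh+\lambda K(\ln v-h)\ge0.$$

It changes $r-\epsilon\phi$ by at least $\psi(2K)-\psi(K)-\epsilon\lambda K\ln v$. This is positive, because $\psi(2K)-\psi(K)\to\kappa\ln2$ and $\epsilon K\to0$.

Let $Q$ be a large power of $v$, and take $z=\lfloor(Q-1)/q\rfloor$ copies of the modified table. Extend the list to length $Q$ with between 1 and $q$ balanced vectors of size $v\lceil\tau\rceil$. Add the $z$ reserves to one of these.

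Since $\phi$ is additive on balanced vectors, the resulting table $T$ is $(\tau,h)$-large. All its vectors have size at least $K$. Each copy with its reserve contributes a fixed positive amount to $r-\epsilon\phi$, while the loss from padding is bounded independently of $Q$. For large $Q$ we therefore have $r(T)>\epsilon\phi(T)$. Write $N=N(T)$.

*Many vectors are far from balanced.* Call $a$ *lopsided* if $a_y<|a|/(2v)$ for some $y$. For the other vectors of $T$, Stirling's formula gives, uniformly,

$$r(a)=\tfrac{v-1}{2}\ln|a|+O(1)\le0.6\,\psi(|a|).$$

By concavity they contribute at most $0.6N\psi(\tau)/\tau$ to $r(T)$.

If there were at most $N/(10\tau)$ lopsided vectors, these would contribute at most $N\psi(10\tau)/(10\tau)$. We would get $r(T)\le(0.7+o(1))\kappa N(\ln\tau)/\tau$, contradicting $r(T)>\epsilon hN$. So more than $N/(10\tau)$ vectors are lopsided.

*The template inequality.* Let $\beta\ge K/v$, and let $a$ be a vector of $T$ with $a_y<|a|/(2v)$. By (1) and Pinsker's inequality,

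$$e^{\phi(a)-c_\beta(a)}=\mathbb E\,e^{-|a|\,\mathrm{KL}(a/|a|\,\|\,\theta)}\le\Pr\Big(\theta_y\le\frac3{4v}\Big)+e^{-K/(8v^2)}.$$

Represent $\theta_y$ as $G_y/G$, where $G$ is the sum of $v$ independent Gamma variables of shape $\beta$ and $G_y$ is one of them. The event $\theta_y\le3/(4v)$ forces $G_y\le7\beta/8$ or $G\ge7v\beta/6$. By Chernoff's bound both have probability exponentially small in $\beta$. Hence $c_\beta(a)-\phi(a)\ge\gamma K$ for a constant $\gamma=\gamma(v)>0$.

All other vectors have $c_\beta\ge\phi$. Since $K$ grows faster than $\psi(\tau)$,

$$c_\beta(T)-\phi(T)\ge\frac{\gamma KN}{10\tau}\ge\frac{N\psi(\tau)}\tau\ge r(T).$$

Thus $c_\beta(T)\ge c(T)$, and $T$ is a template. □

**Theorem 10** *Fix $h\in(0,\ln v)$ and $\tau\ge\tau_0(v,\alpha,h)$. On $(\tau,h)$-large data sets, the CH to entropy substitution approximates $\mathrm{OPT}$ within the factor $1+\mathsf{div}(\tau,h)$. Approximating it within any smaller constant factor is NP-hard.*

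*Proof.* The first assertion is Theorem 3. Let $0\le\epsilon<\mathsf{div}(\tau,h)$, and take the template $T$ of Lemma 9. Since $c(T)>(1+\epsilon)\phi(T)$, there is $\delta\in(0,1)$ with $(1-\delta)c(T)>(1+\epsilon)\phi(T)$.

The data sets of Theorem 5 are $(\tau,h)$-large, because copying and shifting preserve both conditions of Definition 1. If $T^*$ consists of $z$ copies of $T$, then

$$(1-\delta)\,z\,c(T)-(1+\epsilon)\big(z\,\phi(T)+(zQ)^\delta\big)$$

grows linearly in $z$. An approximation within $1+\epsilon$ would thus separate the two cases of Theorem 5. □

Define the data size needed by the substitution, in tuples per configuration, as

$$\tau^*(\epsilon,h)=\inf\{\tau\ge1:\mathsf{div}(\tau,h)\le\epsilon\}.$$

**Corollary 11** *Fix $h\in(0,\ln v)$ and a sufficiently small $\epsilon>0$. Consider the problem of finding a parent set of cost at most $(1+\epsilon)\mathrm{OPT}$ on $(\tau,h)$-large data sets. The substitution solves it if $\tau>\tau^*(\epsilon,h)$, and it is NP-hard if $\tau<\tau^*(\epsilon,h)$. As $\epsilon\to0$,*

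$$\tau^*(\epsilon,h)=\frac{\kappa}{\epsilon h}\Big(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+O(1)\Big).$$

*Proof.* The function $\mathsf{div}(\cdot,h)$ is nonincreasing, so Theorem 3 covers $\tau>\tau^*$. For small $\epsilon$ we have $\tau^*>\tau_0$. If $\tau<\tau^*$, apply Theorem 10 at $\max(\tau,\tau_0)$, where $\mathsf{div}>\epsilon$.

For the formula, write $L=\ln(1/\epsilon)$ and substitute $\tau=\kappa(L+\ln L+x)/(\epsilon h)$ into (2), with $x$ constant. For small $\epsilon$ this gives

$$\frac{\mathsf{div}(\tau,h)}\epsilon=\frac{L+\ln L+O(1)}{L+\ln L+x},$$

with an error bound independent of $x$. The quotient is below 1 for a large positive $x$ and above 1 for a large negative $x$. □

## 5. Whole Networks

The conditional entropies of the nodes given their predecessors sum to at most $\ln N$. Only logarithmically many nodes can therefore have entropy above a fixed $h$. For whole networks we measure the loss additively.

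Let $d$ be the number of distinct tuples in $\mathcal D$. By the chain rule, the complete structure for any ordering minimizes total conditional entropy over $\mathsf{BNS}(\mathcal D)$. Every table has at most $d$ vectors. By Lemma 2, every structure of minimum total entropy therefore has cost within

$$n\,d\,\psi(N/d) \tag{3}$$

of the minimum cost. The constant in this bound cannot be improved by any efficient method.

**Theorem 12** *Fix an integer $t\ge1$ and $\delta\in(0,1)$. Consider data sets in which every distinct tuple occurs exactly $t$ times. Unless NP ⊆ BPP, no polynomial-time algorithm always finds a structure whose cost is within $(1-\delta)\,n\,d\,\psi(t)$ of the minimum. This holds both in $\mathsf{BNS}(\mathcal D)$ and in $\mathsf{BNS}_{\mathbf A}(\mathcal D)$.*

*Proof.* Use the template consisting of the pure vector $(t,0,\dots,0)$, so that $\bar c=\psi(t)$. Take $\eta\le\delta/10$ and $k=18$. Given a label cover instance, let $\mu=v^\ell$ be the least power of $v$ exceeding both $|E|$ and a sufficiently large constant. Then $R=\mu^{18}$. Asymptotic notation below refers to $\mu\to\infty$.

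Use $m=8\mu$ secrets, arranged in eight groups of $\mu$. The attributes are one marker per edge, then the bundles, and finally $\mu^3$ *targets*. Each target is the sum of eight secrets, one from each group. These secrets are selected once, independently and uniformly for each target. There are $O(\mu^2\ell)$ attributes that are not targets, so $n=(1+o(1))\mu^3$.

*Independence of the targets.* Fix $j$ targets and one group. If no secret in the group is selected by exactly one of these targets, then at least $j/2$ selections repeat an earlier one. For $j\le\mu$ this has probability at most $2^j(j/\mu)^{j/2}=(4j/\mu)^{j/2}$.

The probability that this happens in all eight groups for some set of $2\le j\le2k\ell$ targets is at most

$$\sum_{j=2}^{2k\ell}\mu^{3j}(4j/\mu)^{4j}=o(1).$$

Assume that it does not happen. Then every nonempty set of at most $2k\ell$ targets has a member that uses a secret used by no other member. By induction, any $2k\ell$ targets are independent and uniform.

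*The data set.* Generate a tuple by choosing a uniform edge $e$ and a uniform $\omega\in\Omega_e$. Set the marker of $e$ to 1, set all other markers and all bundles away from $e$ to 0, and compute the targets from the secrets. Draw $R$ tuples independently and repeat each $t$ times. Since $|\Omega_e|\ge v^{8\mu}$, the $R$ tuples are distinct with probability $1-o(1)$. In that case $d=R$.

*Yes instances.* Let $\Lambda$ satisfy all edges. Give each target as parents all markers and the bundles $(u,\Lambda(u),i)$ of its eight secrets. Its table has at most $|E|v^{16\ell}\le\mu^{17}$ vectors, all pure. Its cost is at most $\mu^{17}\psi(tR)=o(d)$.

Give the other $o(n)$ attributes no parents. Each of them costs at most $N\ln v+\psi(N)=O(d)$. This structure respects the ordering and has cost $o(nd)$.

*No instances.* Each target $Y$ and each set $S$ of other attributes define a test, with $x=(0,Y)$ and with the projection on $S$ as key. Condition on an edge $e$ that $S$ does not open. Then $Y$ is uniform, and the markers and the bundles away from $e$ are constant.

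If $S$ contains at least $2k\ell$ targets, every key has probability at most $R^{-2}$. The same holds under the second alternative of Lemma 8, item 1. In the remaining case, $\omega[S_e]$ is independent of the secrets and $Y$ is independent of the targets in $S$. Then $Y$ is independent of the key.

By item 2 of Lemma 8, all these tests are nearly blind. There are at most $n2^n$ of them and $n=o(R)$, so Lemma 7 applies. With probability at least $0.9$, every structure, whether or not it respects the ordering, has cost at least

$$\mu^3(1-6\eta)R\,\psi(t)=(1-6\eta-o(1))\,n\,d\,\psi(t).$$

On yes instances, the supposed algorithm returns a structure of cost at most $(1-\delta+o(1))\,n\,d\,\psi(t)$. Since $6\eta<\delta$, it would distinguish the two kinds of label cover instance with error probability at most $0.1+o(1)$. □

## 6. Conclusion and Future Work

For a node with conditional entropy at least a fixed $h$, and for small $\epsilon$, the amount of data at which the CH to entropy substitution guarantees relative error $\epsilon$ is exactly the amount at which that guarantee ceases to be NP-hard. Unless P = NP, no efficiently optimizable correction of entropy lowers this threshold. For whole networks, the bound (3) is optimal at every integer value of $N/d$, unless NP ⊆ BPP.

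These are worst-case statements about scores, and they do not address recovery of a generating network. They also need an unrestricted number of parents, since a given ordering and a constant parent limit permit exact optimization in polynomial time. We leave open whether Theorem 10 holds for all $\tau\ge1$, and whether the reduction of Theorem 12 can be made deterministic.

## References

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45:501–555.

Baraty, S., and Simovici, D. A. Large data sets, conditional entropy and the Cooper-Herskovitz Bayesian score. University of Massachusetts Boston.

Chickering, D. M. 1996. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*. Springer.

Chickering, D. M.; Heckerman, D.; and Meek, C. 2004. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* 5:1287–1330.

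Cooper, G. F., and Herskovits, E. 1992. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning* 9:309–347.

Harviainen, J.; Sommer, F.; and Sorge, M. 2026. Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

Hirahara, S. 2022. NP-hardness of learning programs and partial MCSP. In *FOCS 2022*.

Koivisto, M. 2006. Parent assignment is hard for the MDL, AIC, and NML costs. In *COLT 2006*, LNCS 4005.

Lam, W., and Bacchus, F. 1994. Learning Bayesian belief networks: An approach based on the MDL principle. *Computational Intelligence* 10:269–293.

Meek, C. 2001. Finding a path is harder than finding a tree. *Journal of Artificial Intelligence Research* 15:383–389.

Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences* 37:130–143.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? In *STOC 2008*.

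Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27:763–803.

Simovici, D. A., and Baraty, S. 2008. Structure inference of Bayesian networks from data: A new approach based on generalized conditional entropy. In *EGC*, 337–342.
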